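# An Optimal General-Purpose Theorem for the Concentration of Polyak-Averaged Stochastic Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Khodadadian and Zubeldia showed how to turn a concentration bound for stochastic approximation (SA) iterates into one for their Polyak–Ruppert average. For nonlinear operators, their bound multiplies the step-size bias by the tail of the unaveraged iterates. We prove a general-purpose theorem in which these two effects are separated. Near a linearly stable fixed point, the unaveraged iterates matter only through their behavior before they reach a fixed neighborhood of that point. The average equals a weighted martingale up to an error that we show is optimal jointly in the horizon and the confidence level. The leading term has the exact Gaussian tail constant, the norm is arbitrary, and the noise may be Markovian. As applications, we obtain subgaussian bounds at all horizons and confidence levels for contractive SA with additive noise and for single-trajectory $Q$-learning.

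## 1 Introduction

Stochastic gradient descent, temporal difference learning and $Q$-learning are all instances of the SA recursion
$$x_{k+1}=(1-\alpha_k)x_k+\alpha_kF(x_k,w_{k+1}),\qquad \alpha_k=\frac{\alpha}{(k+h)^\xi},\tag{1}$$
where $\alpha>0$, $h>1$, $\xi\in(0,1)$, and $\{w_k\}$ is the noise. The target $x^*$ is usually estimated by the Polyak–Ruppert average [18, 19]
$$y_k=\frac1{k+1}\sum_{i=0}^kx_i .$$

Khodadadian and Zubeldia [14, Theorem 4.1] gave a modular way to bound the error of $y_k$. Their input is a bound $\|x_i-x^*\|_c^2\le\alpha_if$ that holds for all $i\le k$ with probability $1-\delta/2$. For a nonlinear operator on $\mathbb R^d$ and $f\ge\log(e/\delta)$, their output is that, with probability $1-\delta$,
$$\|y_k-x^*\|_c\le s\sqrt{\frac{24\log(2/\delta)+3d}{k+1}}+\mathcal O\left(\frac{\sqrt f}{k^{1-\xi/2}}+\frac{f}{k^{\xi}}\right),\tag{2}$$
where $s^2$ is a worst-case variance proxy. The term $f/k^\xi$ has a heavier tail than the iterates themselves, which the authors attribute to their proof. We determine what should replace it.

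### 1.1 Our Contributions

If the fixed point is linearly stable, we show that the same input gives, with probability at least $1-3\delta$,
$$\|y_k-x^*\|_c\le\frac{\sigma_*\sqrt{2\log(1/\delta)}+\omega_*}{\sqrt{k+1}}+\mathcal O\left(\frac1{k^{\xi}}+\frac{\sqrt{\log(e/\delta)}}{k^{3/2-\xi}}+\min\left\{\frac{f^{1/\xi}}{k},\sqrt{\frac f{k^\xi}}\right\}\right).$$
Here $\sigma_*$ and $\omega_*$ are computed from the asymptotic covariance. The bias $k^{-\xi}$ no longer depends on $\delta$, and the input enters only at order $1/k$.

Our main theorem is more general than this bound. It needs no convergence rate for the unaveraged iterates, it allows Markovian noise and non-smooth norms, and it linearizes $y_k$ simultaneously for all $k$ beyond a localization time. We complement it in three ways.

First, a single example shows that the linearization error is optimal and that the constant $\sqrt2\,\sigma_*$ cannot be lowered.

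Second, we examine stability, which is the only assumption on the operator or the noise that we add to those of [14]. Without it, the term $f/k^\xi$ is attained. With nondegenerate noise, it holds automatically whenever the higher order terms of (2) are $o(k^{-1/2})$.

Third, for contractive SA with additive noise and $\xi\ge1/2$, we obtain $\|y_k-x^*\|_c^2=\mathcal O(\log(e/\delta)/k)$ for all $k$ and $\delta$.

The constants in our higher order terms are not explicit, and they depend on the dimension.

## 2 Related Work

**Concentration of unaveraged SA.** Chen, Maguluri and Zubeldia [8] bound the tails of contractive SA. Agrawal, Maguluri and Zubeldia [1] extend these bounds to Markovian noise, and use [14] to treat averaging under martingale noise. Such results are inputs to our theorem.

**Polyak–Ruppert averaging.** For linear SA, sharp high-probability bounds appear in [9, 17]. Fathi and Frikha [10] obtain concentration at the optimal rate under global monotonicity, for i.i.d. innovations that satisfy a transport inequality. Gadat and Panloup [11] obtain the exact leading term of the mean-square error.

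Kong and Srikant [15] derive tail bounds with the asymptotic covariance from Wasserstein estimates. They allow heavier noise than we do. For nonlinear SA, their bound on the normalized error is a Gaussian bound at level $\delta-o(1)$ plus an $o(1)$ term.

Zhang and Xie [21] prove the sharp Wasserstein-$p$ rate $k^{1/2-\xi}+k^{\xi-1}$ for fixed $p$, and leave the dependence on $p$ for future work. Our exponents $k^{-\xi}$ and $k^{\xi-3/2}$ are therefore known at a fixed confidence level. The new content is the optimal dependence on $\delta$ and on the input, under local assumptions only.

**Techniques.** We use several ideas from earlier work:

- the weighted martingale of [18];
- the exponential Lyapunov function of [8] and the Moreau envelope of [7];
- the Poisson equation correction of [1, 4];
- lock-in estimates in the sense of [5, 20];
- the Gaussian PAC-Bayes argument of [6].

That cumulative errors can concentrate with an additive $\log(1/\delta)$ is familiar from strongly convex optimization [12, 13]. Our key step is a local inequality of this kind for general SA, applied to the linearization error of $y_k$.

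## 3 Stochastic Approximation and Polyak–Ruppert Averaging

The noise is adapted to a filtration $\{\mathcal F_k\}$, and $x_0$ is $\mathcal F_0$-measurable. The target $x^*$ is a fixed point of a deterministic operator $\bar F:\mathbb R^d\to\mathbb R^d$. We write
$$\Delta_k=x_k-x^*,\qquad L=\log(e/\delta).$$
Errors are measured in an arbitrary norm $\|\cdot\|_c$, with dual norm $\|\cdot\|_c^*$. The Euclidean norm and its operator norm are denoted by $|\cdot|$. A random vector $X$ is *$s^2$-subgaussian given $\mathcal F_k$* if $\mathbb E[e^{\langle v,X\rangle}\mid\mathcal F_k]\le e^{s^2|v|^2/2}$ for every $\mathcal F_k$-measurable $v$.

The input hypothesis of [14], at horizon $n$, is
$$\mathbb P\big(\|\Delta_i\|_c^2\le\alpha_if(\delta,n)\text{ for all }0\le i\le n\big)\ge1-\delta.\tag{3}$$

The letters $c$ and $C$ denote positive constants that may change from line to line. They depend only on $d$, the norm, $(\alpha,h,\xi)$, the matrix $K$ below, and the parameters in the assumptions in force. They never depend on $k$ or $\delta$.

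## 4 Main Result

Our assumptions concern only a neighborhood of $x^*$.

**Assumption 4.1.** There are a matrix $A$ and constants $N\ge0$, $R>0$ such that:

1. $|\bar F(x)-x+A(x-x^*)|\le N|x-x^*|^2$ whenever $|x-x^*|\le R$.
2. Every eigenvalue of $A$ has positive real part.

The noise is a martingale difference up to a telescoping term.

**Assumption 4.2.** There are $\tau\ge0$ and $\mathcal F_k$-measurable random maps $H_k:\mathbb R^d\to\mathbb R^d$, bounded by $\tau$ and $\tau$-Lipschitz, such that
$$M_{k+1}(x):=F(x,w_{k+1})-\bar F(x)+H_{k+1}(x)-H_k(x)$$
has the following properties.

1. $\varepsilon_{k+1}:=M_{k+1}(x^*)$ is $\bar\sigma^2$-subgaussian given $\mathcal F_k$, where $\bar\sigma>0$.
2. On $\{|\Delta_k|\le R\}$, $\zeta_{k+1}:=M_{k+1}(x_k)-\varepsilon_{k+1}$ is $\hat\sigma^2|\Delta_k|^2$-subgaussian given $\mathcal F_k$.
3. Let $\Gamma_i=\mathbb E[\varepsilon_{i+1}\varepsilon_{i+1}^\top\mid\mathcal F_i]$. There are a nonzero matrix $\Gamma\succeq0$ and $\kappa\ge0$ such that, for each $k$ and $\delta$, we have $\sum_{i<k}\Gamma_i\preceq k\Gamma+\kappa\sqrt{kL}\,I$ with probability at least $1-\delta$.

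Part 3 is no restriction, since it always holds with $\Gamma=\bar\sigma^2I$. Its purpose is to admit the true covariance. For i.i.d. noise, one can take $\Gamma=\mathrm{Cov}(F(x^*,w_1))$.

**Remark 4.1.** The assumptions of [14] imply Assumptions 4.1(1) and 4.2, with $H_k=0$ and $A=I-J_{\bar F}(x^*)$ invertible. Indeed, there
$$F(x,w)=F(x^*,w)+J_F(x^*,w)(x-x^*)+\mathcal O(|x-x^*|^2)$$
uniformly in $w$, and $J_F-J_{\bar F}$ is centered and subgaussian at $x^*$. Taking conditional expectations gives Assumption 4.1(1). Hoeffding's lemma, applied to the centered remainder on a bounded ball, gives Assumption 4.2(2).

**Remark 4.2.** Let $\{w_k\}$ be a uniformly ergodic Markov chain, and let $\bar F$ be the stationary mean of $F$. Suppose that $F(\cdot,w)$ is bounded and Lipschitz on the ball $|x-x^*|\le R$, uniformly in $w$. With $\Pi$ the Euclidean projection onto this ball, set
$$H_k(x)=\sum_{j\ge1}\mathbb E[F(\Pi x,w_{k+j})-\bar F(\Pi x)\mid\mathcal F_k].$$
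This map is bounded and Lipschitz. On the ball, $M_{k+1}$ is conditionally centered, bounded and Lipschitz, so Hoeffding's lemma gives parts 1 and 2 of Assumption 4.2. Moreover, $\Gamma_i$ is a bounded function of $w_i$. The same decomposition and Azuma's inequality give part 3, with $\Gamma$ the long-run covariance of $F(x^*,w_k)$.

To describe the leading term, fix $K\succ0$ such that $\|x\|_c^2\le x^\top Kx$ for all $x$. Define
$$\Sigma_*=A^{-1}\Gamma A^{-\top},\qquad \sigma_*^2=\sup_{\|v\|_c^*\le1}v^\top\Sigma_*v,\qquad \omega_*^2=\operatorname{tr}(K\Sigma_*),$$
$$\mathcal G(\delta)=\sigma_*\sqrt{2\log(1/\delta)}+\omega_*.$$
For the Euclidean norm, one takes $K=I$. If $\Gamma\succ0$, the choice $K=\sigma_*^2\Sigma_*^{-1}$ gives $\omega_*=\sigma_*\sqrt d$ in any norm. For $\|\cdot\|_c=\|\cdot\|_\infty$, all our results also hold with $\mathcal G(\delta)=\sigma_*\sqrt{2\log(2d/\delta)}$.

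Finally, define the linearized recursion and its average by
$$u_0=0,\qquad u_{k+1}=(I-\alpha_kA)u_k+\alpha_k\varepsilon_{k+1},\qquad \bar u_k=\frac1{k+1}\sum_{i=0}^ku_i.$$

**Theorem 4.1.** Under Assumptions 4.1 and 4.2, there are constants $r,C>0$ with the following property. Let $\delta\in(0,1)$, and let the integer $m\ge1$ and the number $B\ge0$ satisfy
$$\alpha_mL\le r^2,\qquad \mathbb P\Big(\|\Delta_m\|_c\le r,\ \sum_{i<m}\|\Delta_i\|_c\le B\Big)\ge1-\delta.\tag{4}$$

(a) With probability at least $1-2\delta$, simultaneously for all $k\ge m$,
$$\|y_k-x^*-\bar u_k\|_c\le C\left(\frac1{k^\xi}+\frac{m+B}k\right).$$

(b) For each $k\ge1$, with probability at least $1-3\delta$,
$$\|y_k-x^*\|_c\le\frac{\mathcal G(\delta)}{\sqrt{k+1}}+C\left(\frac1{k^\xi}+\frac{\sqrt L}{k^{3/2-\xi}}+\frac{m+B}k\right).\tag{5}$$

If $N=\tau=0$, then $k^{-\xi}$ can be replaced by $\sqrt{L+\log k}\;k^{-(1+\xi)/2}$ in both bounds.

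The proof is given in Appendix A.1.

Condition (4) says nothing about the iterates after time $m$. If $x_k\to x^*$ in probability, it can be satisfied for every $\delta$. With the input (3), we obtain the direct replacement for [14, Theorem 4.1].

**Corollary 4.1.** Suppose that Assumptions 4.1 and 4.2 and the input (3) hold, and let $f=\max\{f(\delta,n),L\}$. If $1\le k\le n$, or if $\alpha_nf\le r^2$ and $k\ge1$ is arbitrary, then (5) holds with $(m+B)/k$ replaced by
$$\min\left\{\frac{f^{1/\xi}}k,\ \sqrt{\frac f{k^\xi}}\right\}.$$

The proof is given in Appendix A.2.

### 4.1 The Leading and Higher Order Terms

In the notation of [14], the constant in (2) is $s=u_{c2}^2\bar\sigma/\nu$, and one may take $\Gamma=u_{c2}^2\bar\sigma^2I$. Even this crude choice gives $\sigma_*\le s$. At total failure probability $\delta$, the square of our leading term is then at most
$$\frac{s^2\big(\sqrt{2\log(3/\delta)}+\sqrt d\big)^2}{k+1}\le s^2\,\frac{3\log(3/\delta)+3d}{k+1}.$$

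Each of our higher order terms is, up to a constant, at most the $\mathcal O(\cdot)$ term in (2). In particular, $t=f/k^\xi$ is replaced by $\min\{t^{1/\xi},t^{1/2}\}$. As $\delta\to0$, our bound grows like $\sqrt f$, which is the tail of the input.

Consider the typical input $f(\delta,n)\asymp L+\log(n+1)$, with $\xi\ge1/2$. The bound (2) is of order $\sqrt{L/k}$ only if $L=\mathcal O(k^{2\xi-1})$. Corollary 4.1, with $n\asymp L^{1/\xi}$, gives this order whenever
$$L=\mathcal O\big(k^{\xi/(2-\xi)}\big).\tag{6}$$
This range is larger for every $\xi<1$. For $\xi=2/3$, it extends from $k^{1/3}$ to $k^{1/2}$.

### 4.2 Tightness of the Bound

Let $d=3$, $\alpha_0\le1$ and $\|\cdot\|_c=|\cdot|$. Let the $w_k$ be i.i.d. standard normal, and consider
$$F(x,w)=\big(w,\ \varphi(x^{(1)}),\ (x^{(3)})^2\big),\qquad\varphi(t)=\sqrt{1+t^2}-1.$$
Our assumptions hold with $x^*=0$, $A=I$, $N=1$, $\tau=\hat\sigma=0$ and $\sigma_*=1$. The operator and the noise also satisfy the assumptions of [14].

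The tail of the input is prescribed by a non-increasing function $g$ with $g(\delta)\ge L$ and $g(\delta/2)\le Cg(\delta)$. This covers subgaussian, Weibull and Pareto inputs. Define $q_\delta$ by $\mathbb P(|w_1|\ge q_\delta)=\delta$.

**Proposition 4.1.** For every such $g$, there is a law of $x_0$ for which (3) holds for all $n$ and $\delta$ with $f(\delta,n)=C(g(\delta)+\log(n+1))$. Moreover, for all $k\ge C$ and $\delta\le c$, each of the following events has probability at least $\delta$:
$$|y_k^{(1)}|\ge q_\delta\left(\frac1{\sqrt{k+1}}+\frac c{k^{3/2-\xi}}\right),\qquad y_k^{(2)}\ge\frac c{k^\xi},\qquad y_k^{(3)}\ge\frac14\min\left\{\frac{g(\delta)^{1/\xi}}k,1\right\}.$$

The proof is given in Appendix A.3.

In this example $\bar u_k^{(2)}=\bar u_k^{(3)}=0$, and (4) holds with $m+B\le Cg(\delta)^{1/\xi}$. Hence, for $k\ge Cg(\delta)^{1/\xi}$, the $(1-\delta)$-quantiles of $|y_k-\bar u_k|$ and $|y_k|$ have the exact orders
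$$\frac1{k^\xi}+\frac{g(\delta)^{1/\xi}}k\qquad\text{and}\qquad\sqrt{\frac Lk}+\frac1{k^\xi}+\frac{g(\delta)^{1/\xi}}k,$$
respectively. These match Theorem 4.1(a) and (b). Taking $g=L$ shows that no general-purpose theorem can extend the range (6). Since $q_\delta\sim\sqrt{2\log(1/\delta)}$, the constant $\sqrt2\,\sigma_*$ is also optimal. We make no optimality claim for $\omega_*$.

### 4.3 Stable versus Invertible Jacobians

In [14], the matrix $A$ is only required to be invertible. The next result describes what changes in that case.

**Proposition 4.2.** Suppose that Assumptions 4.1(1) and 4.2 hold, with $\tau=0$ and $A$ invertible.

(a) If (3) holds with $n=k$, and $f=\max\{f(\delta,k),L\}$, then with probability at least $1-3\delta$,
$$\|y_k-x^*\|_c\le\frac{\mathcal G(\delta)}{\sqrt{k+1}}+C\left(\frac{\sqrt f}{k^{1-\xi/2}}+\frac f{k^\xi}\right).$$

(b) Let $\xi>1/2$ and $\alpha_0\le1$. There is a noiseless operator in this class with the following property. For every $k\ge1$ and $0<f\le1/\alpha_k$, some initial point gives $|\Delta_i|^2\le\alpha_if$ for all $i\le k$, and $|y_k-x^*|\ge cf/k^\xi$.

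(c) Suppose that $\Gamma_i\succeq c_0I$ for all $i$, where $c_0>0$. If (3) holds for all $n$ with $f(1/2,n)=o(n^{\min\{\xi/3,\,1-\xi\}})$, then Assumption 4.1(2) holds.

The proof is given in Appendix A.4.

The higher order terms of (2) are $o(k^{-1/2})$ exactly when $f=o(k^{\min\{\xi-1/2,\,1-\xi\}})$. This implies the growth condition in (c), because $\xi/3=\frac23(\xi-\frac12)+\frac13(1-\xi)$. Thus, for nonlinear operators with nondegenerate noise, Theorem 4.1 applies whenever the first term of (2) is the dominant one.

## 5 Application to Contractive Operators

### 5.1 Additive Noise

Under global assumptions, the restriction (6) disappears.

**Assumption 5.1.** The point $x_0$ is deterministic. There is $\gamma_c\in[0,1)$ such that $\|\bar F(x)-x^*\|_c\le\gamma_c\|x-x^*\|_c$ for all $x$. For every $k$, $M_{k+1}(x_k)$ is $\sigma^2$-subgaussian given $\mathcal F_k$.

**Theorem 5.1.** Under Assumptions 4.1(1), 4.2 and 5.1, for every $k\ge1$ and $\delta\in(0,1)$, with probability at least $1-2\delta$,
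$$\|y_k-x^*\|_c\le\frac{\mathcal G(\delta)}{\sqrt{k+1}}+C\left(\frac1{k^\xi}+\frac{\sqrt L}{k^{3/2-\xi}}+\min\left\{\frac Lk,\sqrt{\frac Lk}\right\}\right),$$
where $C$ may depend on $|\Delta_0|$.

The proof is given in Appendix A.5.

For $\xi\ge1/2$, the squared error is therefore $\mathcal O(L/k)$ for all $k$ and $\delta$, with step sizes that do not depend on $\delta$. For $\xi>1/2$, the first term dominates whenever $L=o(k)$. In comparison, the bound on the squared error in [14, Section 5.1] contains the term $\tilde{\mathcal O}(L^2/k^{2\xi})$.

### 5.2 Multiplicative Noise

With multiplicative noise, often only moments of the individual iterates are available. These are enough to verify (4).

**Theorem 5.2.** Suppose that Assumptions 4.1 and 4.2 hold, and that $\mathbb E\|\Delta_i\|_c^p\le C\alpha_i^{p/2}$ for all $i$ and some $p\ge1$. Then (5) holds with $m+B$ replaced by $\delta^{-2/(p\xi)}$.

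The proof is given in Appendix A.6.

In the setting of [14, Section 5.2], the fourth-moment recursion of [3] provides $p=4$. The polynomial term in our squared error is then $(\delta k^{2\xi})^{-1/\xi}$, in place of $(\delta k^{3\xi-1})^{-1}$. For nonlinear operators, the Gaussian term now dominates for every $\xi>1/2$, whereas [14] requires $\xi>2/3$.

## 6 Application to Reinforcement Learning

Consider a finite Markov decision process with rewards $\mathcal R(s,a)\in[0,R_{\max}]$ and discount factor $\gamma<1$. Asynchronous $Q$-learning updates
$$Q_{k+1}(s,a)=Q_k(s,a)+\alpha_k\mathbf 1_{\{(s,a)=(S_k,A_k)\}}\Big(\mathcal R(s,a)+\gamma\max_{a'}Q_k(S_k',a')-Q_k(s,a)\Big).$$
The samples may be i.i.d. They may also come from a single trajectory, with $S_{k+1}=S_k'$, of a behavior policy whose state chain is irreducible and aperiodic.

Let $\mu$ be the stationary law of $(S_k,A_k)$, and assume that its smallest entry $\mu_{\min}$ is positive. Assume that $\alpha_0\le1$, that $Q_0$ is deterministic with entries in $[0,R_{\max}/(1-\gamma)]$, and that $Q^*$ has a unique greedy action in each state.

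Let $P^*$ be the transition matrix on state–action pairs under the greedy policy, and let $\bar Q_k$ be the average of $Q_0,\dots,Q_k$. Define
$$v(s,a)=\gamma^2\,\mathrm{Var}\big(\max_{a'}Q^*(S',a')\mid s,a\big),\qquad U=(I-\gamma P^*)^{-1},\qquad\sigma_Q^2=\max_j\sum_l\frac{U_{jl}^2v_l}{\mu_l}.$$

**Theorem 6.1.** For every $k\ge1$ and $\delta\in(0,1)$, with probability at least $1-2\delta$,
$$\|\bar Q_k-Q^*\|_\infty\le\sigma_Q\sqrt{\frac{2\log(2|\mathcal S||\mathcal A|/\delta)}{k+1}}+C\left(\frac1{k^\xi}+\frac{\sqrt L}{k^{3/2-\xi}}+\min\left\{\frac Lk,\sqrt{\frac Lk}\right\}\right).$$
Moreover, $\sigma_Q^2\le2R_{\max}^2/(\mu_{\min}(1-\gamma)^3)$.

The proof is given in Appendix A.7.

For $\xi>1/2$, the leading term of the squared error is at most
$$\frac{4R_{\max}^2\log(2|\mathcal S||\mathcal A|/\delta)}{\mu_{\min}(1-\gamma)^3(k+1)},\qquad\text{compared with}\qquad\frac{12R_{\max}^2\big(8\log(2/\delta)+|\mathcal S||\mathcal A|\big)}{\mu_{\min}^2(1-\gamma)^4(k+1)}$$
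in [14, Section 6.2], which treats i.i.d. samples and $\xi=1/2$. For synchronous $Q$-learning, an analogous leading term was obtained in expectation in [16].

## 7 Conclusion

Near a stable fixed point, the error of a Polyak–Ruppert average splits into a linear martingale, a bias of the order of the step size, and a localization cost divided by $k$. This gives a general-purpose bound whose dependence on the horizon, the confidence level and the input is optimal up to constants. We have not optimized the dependence of the higher order constants on the dimension or on the spectrum of $A$.

## Appendix A. Proofs of main results

The upper bounds are vacuous for $\delta>1/2$, so we assume $\delta\le1/2$ when proving them. We write
$$M_{i+1}=M_{i+1}(x_i)=\varepsilon_{i+1}+\zeta_{i+1},\qquad b_i=\bar F(x_i)-x_i=-A\Delta_i+\rho_i,\qquad L_k=L+\log k.$$
Thus $|\rho_i|\le N|\Delta_i|^2$ when $|\Delta_i|\le R$. Let
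$$\Phi_{i,j}=\prod_{l=i}^{j-1}(I-\alpha_lA),\qquad W_{i,k}=\alpha_i\sum_{j=i+1}^k\Phi_{i+1,j}.$$
Any sequence with $z_{i+1}=(I-\alpha_iA)z_i+\alpha_iv_{i+1}$ for $i\ge m$ satisfies
$$\sum_{j=m}^kz_j=\sum_{j=m}^k\Phi_{m,j}z_m+\sum_{i=m}^{k-1}W_{i,k}v_{i+1}.\tag{7}$$
In particular, $(k+1)\bar u_k=\sum_{i<k}W_{i,k}\varepsilon_{i+1}$.

### A.1 Proof of Theorem 4.1

Call a radius $\varrho\in(0,\infty]$ *admissible* if Assumptions 4.1 and 4.2 hold with $R=\varrho$, and the ball $\mathcal B=\{x:|x-x^*|\le\varrho\}$ has the following properties.

- **(C1)** $|\bar F(x)-x|\le C|x-x^*|$ on $\mathcal B$.
- **(C2)** On $\{x_i\in\mathcal B\}$, $M_{i+1}$ is $s_0^2$-subgaussian given $\mathcal F_i$, for a constant $s_0>0$.
- **(C3)** There is a function $V$ on $\mathbb R^d$ with Lipschitz gradient such that $c|z|^2\le V(z)\le C|z|^2$ for all $z$, and $\langle\nabla V(x-x^*),\bar F(x)-x\rangle\le-|x-x^*|^2$ on $\mathcal B$.

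Since $V$ is minimal at $0$, we have $|\nabla V(z)|\le C|z|$. Steps 1–3 hold for any admissible radius, and are used again in Appendix A.5.

**Step 1: a one-step exponential inequality.** Set $z_i=\Delta_i+\alpha_{i-1}H_i(x_i)$ for $i\ge1$. Substituting in (1) gives
$$z_{i+1}=z_i+\alpha_i(b_i+M_{i+1}+\eta_{i+1}),\tag{8}$$
where
$$\eta_{i+1}=H_{i+1}(x_{i+1})-H_{i+1}(x_i)+\Big(1-\frac{\alpha_{i-1}}{\alpha_i}\Big)H_i(x_i).$$
We have $|x_{i+1}-x_i|\le\alpha_i(|b_i|+|M_{i+1}|+2\tau)$ and $|1-\alpha_{i-1}/\alpha_i|\le(i+h-1)^{-1}\le C\alpha_i$. Therefore
$$|z_i-\Delta_i|\le C\tau\alpha_i,\qquad|\eta_{i+1}|\le C\tau\alpha_i(1+|\Delta_i|+|M_{i+1}|),\tag{9}$$
where the second bound holds on $\{x_i\in\mathcal B\}$. We work on this event for the rest of the step.

Let $\Lambda=1+|z_i|^2+|M_{i+1}|^2$. By (C1), (C3) and (9),
$$\langle\nabla V(z_i),b_i+\eta_{i+1}\rangle\le-|\Delta_i|^2+C\alpha_i\Lambda\le-\tfrac12|z_i|^2+C\alpha_i\Lambda,$$
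and $|z_{i+1}-z_i|^2\le C\alpha_i^2\Lambda$. Since $\nabla V$ is Lipschitz,
$$\frac{V(z_{i+1})}{\alpha_i}\le\frac{V(z_i)}{\alpha_{i-1}}+C\Big(\frac1{\alpha_i}-\frac1{\alpha_{i-1}}\Big)|z_i|^2-\tfrac12|z_i|^2+\langle\nabla V(z_i),M_{i+1}\rangle+C\alpha_i\Lambda.$$
Both $\alpha_i$ and $1/\alpha_i-1/\alpha_{i-1}$ tend to zero. Hence there are constants $m_0\ge1$ and $C_1$ such that, for $i\ge m_0$,
$$\frac{V(z_{i+1})}{\alpha_i}+\alpha_i|M_{i+1}|^2\le\frac{V(z_i)}{\alpha_{i-1}}-\tfrac14|z_i|^2+\langle\nabla V(z_i),M_{i+1}\rangle+C_1\alpha_i(1+|M_{i+1}|^2).$$

Fix $\lambda>0$ such that $8\lambda C_1\alpha_0s_0^2\le1$ and $\lambda s_0^2|\nabla V(z)|^2\le|z|^2/8$ for all $z$. By Cauchy–Schwarz, (C2) and Lemma B.2(a),
$$\mathbb E\big[e^{\lambda\langle\nabla V(z_i),M_{i+1}\rangle+\lambda C_1\alpha_i|M_{i+1}|^2}\mid\mathcal F_i\big]\le\exp\big(\lambda^2s_0^2|\nabla V(z_i)|^2+2d\lambda C_1s_0^2\alpha_i\big).$$
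With $Y_i=\lambda V(z_i)/\alpha_{i-1}$, we conclude that
$$\mathbb E\big[e^{Y_{i+1}+\lambda\alpha_i|M_{i+1}|^2}\mid\mathcal F_i\big]\le\exp\big(Y_i-\tfrac\lambda8|z_i|^2+C_2\alpha_i\big).\tag{10}$$

**Step 2: the cumulative squared error.** Fix $m\ge m_0$ and $a>0$, and define
$$\theta=\inf\{i\ge m:x_i\notin\mathcal B\},\qquad \Omega=\{|\Delta_m|\le a,\ \theta=\infty\},\qquad\mathcal E_k=\frac{a^2}{\alpha_m}+k^{1-\xi}+L.$$
By (10), the process
$$\exp\Big(Y_{n\wedge\theta}-Y_m+\sum_{i=m}^{n\wedge\theta-1}\big(\tfrac\lambda8|z_i|^2+\lambda\alpha_i|M_{i+1}|^2-C_2\alpha_i\big)\Big),\qquad n\ge m,$$
is a nonnegative supermartingale that starts at $1$. By Ville's inequality, it stays below $4/\delta$ outside an event of probability at most $\delta/4$.

Take logarithms, and use $Y_n\ge0$, the bound (9), and $\sum_{i\le k}\alpha_i\le Ck^{1-\xi}$. On $\Omega$, outside that event, we obtain
$$\sum_{i=m}^k\big(|\Delta_i|^2+\alpha_i|M_{i+1}|^2\big)\le C\mathcal E_k\qquad\text{for all }k\ge m.\tag{11}$$
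Here $L$ is added to $k^{1-\xi}$. Applying (3) term by term would instead give the product $fk^{1-\xi}$.

**Step 3: linearization.** By (7) and (8), for $k\ge m$,
$$\begin{aligned}\sum_{i=m}^k\Delta_i-(k+1)\bar u_k={}&\underbrace{\sum_{j=m}^k\Phi_{m,j}z_m}_{T_1}+\underbrace{\sum_{i=m}^{k-1}W_{i,k}\big(\rho_i+\eta_{i+1}+A(z_i-\Delta_i)\big)-\sum_{i=m}^k(z_i-\Delta_i)}_{T_2}\\&+\underbrace{\sum_{i=m}^{k-1}W_{i,k}\zeta_{i+1}-\sum_{i<m}W_{i,k}\varepsilon_{i+1}}_{T_3}.\end{aligned}$$
We bound these terms on the part of $\Omega$ where (11) holds.

*The term $T_1$.* Lemma B.1 and (9) give $|T_1|\le C(a/\alpha_m+\tau)$.

*The term $T_2$.* Lemma B.1, (9) and (11) give
$$|T_2|\le CN\sum_{i=m}^k|\Delta_i|^2+C\tau\sum_{i=m}^k\alpha_i(1+|\Delta_i|^2+|M_{i+1}|^2)\le C(N+\tau)\mathcal E_k.$$

*The term $T_3$.* On $\Omega$ we may replace $\zeta_{i+1}$ by $\zeta_{i+1}\mathbf 1_{\{i<\theta\}}$. The increments are then conditionally subgaussian. By (11), their variance proxies sum to at most $C(m+\mathcal E_k)$. Apply Lemma B.2(b) at level $\delta/(8k^2)$ and take a union bound over $k$. Outside a further event of probability at most $\delta/4$, we get $|T_3|\le C\sqrt{(m+\mathcal E_k)L_k}$ for all $k\ge m$.

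In summary, on $\Omega$ and outside an event of probability at most $\delta/2$, both (11) and
$$\Big|\sum_{i=m}^k\Delta_i-(k+1)\bar u_k\Big|\le C\Big(\frac a{\alpha_m}+(N+\tau)\mathcal E_k+\sqrt{(m+\mathcal E_k)L_k}\Big)\tag{12}$$
hold for all $k\ge m$.

**Step 4: the iterates stay in a small ball.** Let $S\succ0$ solve $A^\top S+SA=2I$. Take $V(z)=z^\top Sz$ and $\varrho=\min\{R,1,1/(2N|S|)\}$. This radius is admissible:

- (C1) follows from Assumption 4.1(1).
- (C2) holds with $s_0^2=2(\bar\sigma^2+\hat\sigma^2)$, by Cauchy–Schwarz.
- In (C3), with $\Delta=x-x^*$, the inner product is at most $-2|\Delta|^2+2N|S||\Delta|^3\le-|\Delta|^2$.

We now choose $r\le1$. For small $r$, the condition $\alpha_m\le r^2$ forces $m\ge m_0$ and $\tau\alpha_m\le\varrho/2$. Also, the event $\Omega_0=\{\|\Delta_m\|_c\le r\}$ implies $x_m\in\mathcal B$.

On $\{\theta=n\}$ with $n>m$, we have $|z_n|\ge\varrho/2$. Hence $Y_n\ge4c_1/\alpha_n$, for a constant $c_1>0$ independent of $r$. On $\Omega_0$, we have $Y_m\le Cr^2/\alpha_m\le c_1/\alpha_m$ once $r$ is small.

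Since $|z_i|^2\ge c\alpha_iY_i$, inequality (10) gives, on $\{m\le i<\theta\}$,
$$\mathbb E[e^{Y_{i+1}}\mid\mathcal F_i]\le e^{Y_i-c\alpha_iY_i+C_2\alpha_i}\le e^{Y_i}+C.$$
For the last inequality, consider separately $Y_i\ge C_2/c$ and $Y_i<C_2/c$. It follows that $\mathbb E[\mathbf 1_{\Omega_0}e^{Y_{n\wedge\theta}}]\le e^{c_1/\alpha_m}+Cn$. By Markov's inequality,
$$\mathbb P(\Omega_0,\theta<\infty)\le\sum_{n>m}Cn\,e^{-3c_1/\alpha_n}\le Ce^{-2c_1/\alpha_m}\sum_{n\ge1}n\,e^{-c_1/\alpha_n}\le C_3e^{-2c_1L/r^2}.$$
This is at most $\delta/4$ if $2c_1/r^2\ge\max\{1,\log(4C_3)\}$. We fix such an $r$.

**Step 5: conclusion.** Apply (12) with $a=\varrho$. By (4), $L\le r^2/\alpha_m\le Cm$. Therefore $\mathcal E_k\le C(m+k^{1-\xi})$, and
$$\sqrt{mL_k}\le m+L+\log k\le C\big(m+\sqrt{k^{1-\xi}L_k}\big).$$
The first $m$ iterates contribute at most $B$. Outside an event of probability at most $\delta+\delta/4+\delta/2=7\delta/4$, we thus have, for all $k\ge m$,
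$$(k+1)\|y_k-x^*-\bar u_k\|_c\le B+C\big(m+(N+\tau)k^{1-\xi}+\sqrt{k^{1-\xi}L_k}\big).$$
This proves the version of (a) for $N=\tau=0$. The general version follows from $\sqrt{k^{1-\xi}L_k}\le k^{1-\xi}+L_k\le C(k^{1-\xi}+m)$.

For (b) with $k\ge m$, apply Lemma B.3 to $\sqrt{k+1}\,\bar u_k$ and use $L\le Cm$. The total failure probability is at most $7\delta/4+5\delta/4=3\delta$. For $k<m$, the event in (4) directly gives $\|y_k-x^*\|_c\le B/k$. ∎

### A.2 Proof of Corollary 4.1

Suppose first that $\alpha_kf\le r^2$, and let $m$ be the least positive integer with $\alpha_mf\le r^2$. Then $m\le\min\{k,n\}$ and $m\le Cf^{1/\xi}$. On the event in (3), $\|\Delta_i\|_c\le r\sqrt{\alpha_i/\alpha_m}$ for $i\le m$. Hence (4) holds with $B=Cm$. Moreover, $f/k^\xi\le C$, so $f^{1/\xi}/k\le C\sqrt{f/k^\xi}$.

Suppose now that $\alpha_kf>r^2$. Then $k\le n$ and $f/k^\xi\ge c$. On the event in (3), the triangle inequality gives $\|y_k-x^*\|_c\le C\sqrt{f/k^\xi}\le Cf^{1/\xi}/k$. ∎

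### A.3 Proof of Proposition 4.1

Let $\Theta$ be uniform on $(0,1)$ and independent of the noise, and set $n_0=\lceil g(\Theta)^{1/\xi}\rceil$. Take $x_0^{(1)}=x_0^{(2)}=0$. Each map $t\mapsto(1-\alpha_i)t+\alpha_it^2$ is an increasing bijection of $[0,1]$. We can therefore choose $x_0^{(3)}\in(0,1)$ so that $x_{n_0}^{(3)}=1/2$.

**The input bound.** The third coordinate is decreasing, so it lies in $[1/2,1]$ up to time $n_0$. After that time, $x_{i+1}^{(3)}\le(1-\alpha_i/2)x_i^{(3)}$. Since $\alpha_l\ge1/(l+h)$ for all large $l$, we have, for $i\ge n_0$,
$$(x_i^{(3)})^2\le\exp\Big(-\sum_{l=n_0}^{i-1}\alpha_l\Big)\le C\exp\Big(-\sum_{l=n_0}^{i-1}\frac1{l+h}\Big)\le C\frac{\alpha_i}{\alpha_{n_0}}.$$
Thus $(x_i^{(3)})^2\le C\alpha_ig(\Theta)$ for all $i$. With probability at least $1-\delta/2$, we have $g(\Theta)\le g(\delta/2)\le Cg(\delta)$.

For the other coordinates, we use the following fact. If $t_0=0$ and $t_{i+1}\le(1-\alpha_i)t_i+\alpha_i^{1+p}$, with $p\in(0,1]$, then $t_i\le C\alpha_i^p$. This follows by induction, because $\alpha_i^p-\alpha_{i+1}^p=o(\alpha_i^{1+p})$.

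The first coordinate is a centered Gaussian. Its variance $\nu_i$ satisfies $\nu_{i+1}=(1-\alpha_i)^2\nu_i+\alpha_i^2$. The fact with $p=1$ gives $\nu_i\le C\alpha_i$, and a direct induction gives $\nu_i\ge\min\{\alpha_0,1/2\}\alpha_i$ for $i\ge1$.

By a union bound, with probability at least $1-\delta/2$,
$$(x_i^{(1)})^2\le C\alpha_i(L+\log(n+1))\qquad\text{for all }i\le n.$$
Since $0\le\varphi(t)\le|t|$, the fact with $p=1/2$ gives the same bound for the second coordinate. This proves (3).

**The first event.** The weights $W_{i,k}$ are nonnegative multiples of $I$, and we treat them as scalars. Apply (7) with the constant input $1$. By Lemma B.1,
$$\sum_{i<k}W_{i,k}=\sum_{j=0}^k(1-\Phi_{0,j})\ge k-C.$$
For large $k$ and $1\le k-i\le1/(4\alpha_k)$, we have $\alpha_i\le2\alpha_k$, and so $W_{i,k}\le\alpha_i(k-i)\le1/2$. Hence
$$\sum_{i<k}W_{i,k}^2=\sum_{i<k}(W_{i,k}-1)^2+2\sum_{i<k}W_{i,k}-k\ge k+ck^\xi-C.$$
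For large $k$, the centered Gaussian $y_k^{(1)}$ therefore has standard deviation at least $(1+ck^{\xi-1})/\sqrt{k+1}$.

**The second event.** Let $X=(k+1)y_k^{(2)}=\sum_{i<k}W_{i,k}\varphi(x_i^{(1)})\ge0$. We have $\varphi(t)\le t^2/2$ for all $t$, and $\varphi(t)\ge t^2/3$ for $|t|\le1$. Since the variances $\nu_i$ are bounded, $\mathbb E\varphi(x_i^{(1)})\ge c\nu_i$. For large $k$, this gives
$$\mathbb EX\ge ck\alpha_k,\qquad(\mathbb EX^2)^{1/2}\le C\sum_{i<k}\nu_i\le Ck\alpha_k.$$
The Paley–Zygmund inequality yields $\mathbb P(X\ge\mathbb EX/2)\ge c$.

**The third event.** With probability $\delta$ we have $\Theta\le\delta$, and hence $n_0\ge g(\delta)^{1/\xi}$. The claim follows from $y_k^{(3)}\ge\min\{n_0+1,k+1\}/(2(k+1))$. ∎

### A.4 Proof of Proposition 4.2

**(a)** Choose $r_0>0$ such that $\|z\|_c\le r_0$ implies $|z|\le R$. We work on the event in (3). If $\alpha_kf>r_0^2$, then $\|y_k-x^*\|_c\le C\sqrt{f/k^\xi}\le Cf/k^\xi$.

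Otherwise, let $m\le k$ be the least positive integer with $\alpha_mf\le r_0^2$. As in Appendix A.2,
$$\sum_{i<m}|\Delta_i|\le Cm\le Cf^{1/\xi}\le Cfk^{1-\xi}.$$
For $m\le i<k$, we have $|\Delta_i|\le R$ and
$$A\Delta_i=\frac{\Delta_i-\Delta_{i+1}}{\alpha_i}+\varepsilon_{i+1}+\zeta_{i+1}+\rho_i.$$
Summation by parts bounds the sum of the first terms by
$$\frac{|\Delta_m|}{\alpha_m}+\frac{|\Delta_k|}{\alpha_{k-1}}+\sum_{i=m+1}^{k-1}|\Delta_i|\Big(\frac1{\alpha_i}-\frac1{\alpha_{i-1}}\Big)\le C\sqrt f\,k^{\xi/2}.$$
The same quantity bounds the remaining iterate $|\Delta_k|$. Next, $\sum_{i=m}^{k-1}|\rho_i|\le Cfk^{1-\xi}$. By Lemma B.2(b), outside an event of probability at most $\delta/2$,
$$\Big|\sum_{i=m}^{k-1}\zeta_{i+1}\mathbf 1_{\{|\Delta_i|\le R\}}-\sum_{i<m}\varepsilon_{i+1}\Big|\le C\sqrt{fk^{1-\xi}L}\le Cfk^{1-\xi}.$$
What is left is $A^{-1}\sum_{i<k}\varepsilon_{i+1}$. Lemma B.3, with $W_i=A^{-1}$, bounds this term, and its error terms are dominated by those in the statement.

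**(b)** In $\mathbb R^3$, let $Ax=(-x^{(2)},x^{(1)},x^{(3)})$ and
$$F(x)=x-Ax+\big(0,0,(x^{(1)})^2+(x^{(2)})^2\big).$$
Start from $x_0=(a,0,0)$, with $0<a\le1$. Since $\sum_j\alpha_j^2<\infty$,
$$(x_i^{(1)})^2+(x_i^{(2)})^2=a^2\prod_{j<i}(1+\alpha_j^2)\in[a^2,Ca^2].$$
By induction, $\alpha_0a^2\le x_i^{(3)}\le Ca^2$ for $i\ge1$. Hence $|x_i|^2\le Ca^2$ for all $i$, and $y_k^{(3)}\ge\alpha_0a^2/2$. Take $a^2=c\alpha_kf$ with $c$ small.

**(c)** Suppose that $v^*A=\lambda v^*$, for a complex unit vector $v$ and some $\lambda$ with $\operatorname{Re}\lambda\le0$. Let $k$ be large, and set
$$n=\lceil k/2\rceil,\qquad a^2=C\alpha_k\max\{f(1/2,k),1\},\qquad\theta=\inf\{i\ge n:|\Delta_i|>a\}.$$
For $C$ large enough, (3) gives $\mathbb P(\theta>k)\ge1/2$. The growth condition gives $a^3=o(\alpha_k)$ and $a^2=o(k\alpha_k^2)$.

Put $t_i=v^*\Delta_i$, so that $t_{i+1}=(1-\alpha_i\lambda)t_i+\alpha_iv^*(\rho_i+M_{i+1})$. Since $|1-\alpha_i\lambda|\ge1$, on $\{n\le i<k\wedge\theta\}$ we have
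$$\mathbb E[|t_{i+1}|^2\mid\mathcal F_i]\ge|t_i|^2-C\alpha_ia^3+\alpha_i^2\big(c_0/2-Ca^2\big)\ge|t_i|^2+c_0\alpha_k^2/4.$$
Summing over $i$ gives $\mathbb E[\mathbf 1_{\{\theta>n\}}|t_{k\wedge\theta}|^2]\ge ck\alpha_k^2$.

On the other hand, on $\{\theta>n\}$,
$$|t_{k\wedge\theta}|\le Ca+\alpha_n\max_{n\le i<k}|M_{i+1}|\mathbf 1_{\{i<\theta\}}.$$
By Lemma B.2(a) and Jensen's inequality, this maximum has second moment at most $C\log k$. Hence $k\alpha_k^2\le C(a^2+\alpha_k^2\log k)=o(k\alpha_k^2)$, a contradiction. ∎

### A.5 Proof of Theorem 5.1

We first show that $\varrho=\infty$ is admissible.

Linearizing the contraction inequality at $x^*$ gives $\|(I-A)z\|_c\le\gamma_c\|z\|_c$. The spectral radius of $I-A$ is thus below one, and Assumption 4.1(2) holds. Conditions (C1) and (C2) follow from Assumption 5.1.

Outside the ball of radius $R$, the remainder in Assumption 4.1(1) is at most $C|x-x^*|$, and $\zeta_{i+1}$ is $2(\sigma^2+\bar\sigma^2)$-subgaussian. Hence Assumptions 4.1(1) and 4.2(2) hold on all of $\mathbb R^d$, after increasing $N$ and $\hat\sigma$.

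For (C3), consider the Moreau envelope
$$V_0(z)=\min_p\Big\{\tfrac12\|p\|_c^2+\tfrac1{2\beta}|z-p|^2\Big\}.$$
It is convex and has a $1/\beta$-Lipschitz gradient. If $\|\cdot\|_c\le u|\cdot|$, the triangle and Cauchy–Schwarz inequalities give
$$\frac{\|z\|_c^2}{2(1+\beta u^2)}\le V_0(z)\le\frac{\|z\|_c^2}2.$$
By convexity,
$$\langle\nabla V_0(x-x^*),\bar F(x)-x\rangle\le V_0(\bar F(x)-x^*)-V_0(x-x^*)\le-\frac12\Big(\frac1{1+\beta u^2}-\gamma_c^2\Big)\|x-x^*\|_c^2.$$
For small $\beta$, a multiple of $V_0$ therefore satisfies (C3).

Next, $|\Delta_{i+1}|\le C(1+|\Delta_i|+|M_{i+1}|)$. By Lemma B.2(a), with probability at least $1-\delta/4$,
$$\max_{i\le m_0}|\Delta_i|\le a:=C\sqrt L.$$
Apply Steps 2 and 3 of Appendix A.1 with this $a$ and $m=m_0$. Now $\theta=\infty$ always, and $\mathcal E_k\le C(k^{1-\xi}+L)$. With probability at least $1-3\delta/4$,
$$\sum_{i\le k}|\Delta_i|^2\le C(k^{1-\xi}+L)\quad(k\ge1),\qquad|y_k-x^*-\bar u_k|\le C\Big(\frac1{k^\xi}+\frac Lk\Big)\quad(k\ge m_0).$$

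If $k\ge\max\{m_0,L\}$, the second bound and Lemma B.3 prove the theorem. Otherwise $L/k\ge1/m_0$. In that case the first bound and Cauchy–Schwarz give
$$|y_k-x^*|\le C\sqrt{L/k}\le C\min\{L/k,\sqrt{L/k}\}.\qquad∎$$

### A.6 Proof of Theorem 5.2

Let $m$ be the least positive integer with $\alpha_m\le c_1\delta^{2/p}$, where $c_1$ is a small constant, and let $B=m$. Then $m\le C\delta^{-2/(p\xi)}$. Since $\delta^{2/p}L$ is bounded, $\alpha_mL\le r^2$ for small $c_1$.

By Minkowski's inequality, the $L^p$ norm of $\sum_{i<m}\|\Delta_i\|_c$ is at most $Cm\sqrt{\alpha_m}$. Markov's inequality gives
$$\mathbb P(\|\Delta_m\|_c>r)+\mathbb P\Big(\sum_{i<m}\|\Delta_i\|_c>m\Big)\le C\alpha_m^{p/2}\le\delta$$
for small $c_1$. Thus (4) holds, and Theorem 4.1 applies. ∎

### A.7 Proof of Theorem 6.1

We verify the assumptions of Theorem 5.1. Let $D=\operatorname{diag}(\mu)$, and let $\mathcal T$ be the Bellman optimality operator.

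The mean operator is $\bar F(Q)=Q+D(\mathcal TQ-Q)$. It is a sup-norm contraction with factor $1-(1-\gamma)\mu_{\min}$. By uniqueness of the greedy actions, it is affine near $Q^*$, with $A=D(I-\gamma P^*)$. Since it is also Lipschitz, Assumption 4.1(1) holds for every $R$, with a suitable $N$.

The iterates stay in $[0,R_{\max}/(1-\gamma)]^{|\mathcal S||\mathcal A|}$. Choose $R$ so that the ball contains this box. The triples $w_{k+1}=(S_k,A_k,S_k')$ form a uniformly ergodic chain, so Remark 4.2 gives Assumption 4.2. It also shows that $M_{k+1}(Q_k)$ is bounded and conditionally centered, which gives Assumption 5.1.

The Bellman equation gives $\mathbb E[F(Q^*,w_{k+1})\mid\mathcal F_k]=Q^*$. Hence $H_k(Q^*)=0$ and $\Gamma=D\operatorname{diag}(v)$. It follows that
$$\Sigma_*=UD^{-1}\operatorname{diag}(v)U^\top,\qquad\sigma_*=\sigma_Q.$$
The first claim is now Theorem 5.1 for the sup norm. If $v=0$, then $\bar u_k=0$ and the same proof applies without Lemma B.3.

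The bound on $\sigma_Q$ is the total variance argument of [2]. With squares and products taken entrywise,
$$v=\gamma^2P^*(Q^*)^2-(Q^*-\mathcal R)^2\le-(I-\gamma P^*)(Q^*)^2+2\mathcal RQ^*.$$
The matrix $U$ is nonnegative, with row sums $1/(1-\gamma)$. Hence $Uv\le2R_{\max}^2/(1-\gamma)^2$, and
$$\sigma_Q^2\le\frac{\|Uv\|_\infty}{\mu_{\min}(1-\gamma)}\le\frac{2R_{\max}^2}{\mu_{\min}(1-\gamma)^3}.\qquad∎$$

## Appendix B. Technical lemmas

**Lemma B.1.** Under Assumption 4.1(2),
$$\sum_{j\ge i}|\Phi_{i,j}|\le\frac C{\alpha_i},\qquad|W_{i,k}|\le C,\qquad\sum_{i<k}|W_{i,k}-A^{-1}|\le Ck^\xi.$$

*Proof.* Let $A^\top S+SA=2I$. For all but finitely many $l$, the matrix $I-\alpha_lA$ contracts the norm $\sqrt{z^\top Sz}$ by a factor $1-c\alpha_l$. Therefore
$$|\Phi_{i,i+n}|\le Ce^{-cn\alpha_{i+n}}\le C\big(e^{-cn\alpha_i}+e^{-cn^{1-\xi}}\big).$$
For the last step, consider separately $n\le i+h$ and $n>i+h$. Summing over $n$ gives the first two claims, and also $\sum_{n\ge0}(n+1)|\Phi_{i,i+n}|\le C/\alpha_i^2$.

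The identity $\alpha_jA\Phi_{i+1,j}=\Phi_{i+1,j}-\Phi_{i+1,j+1}$ telescopes to give
$$W_{i,k}-A^{-1}=\sum_{j=i+1}^k(\alpha_i-\alpha_j)\Phi_{i+1,j}-A^{-1}\Phi_{i+1,k+1}.$$
Since $0\le\alpha_i-\alpha_j\le\alpha_i(j-i)/(i+h)$, the sum has norm at most $C(i+h)^{\xi-1}$. The last term has norm at most $Ce^{-c(k-i)\alpha_k}$. Each of these bounds sums to $\mathcal O(k^\xi)$ over $i<k$. ∎

**Lemma B.2.**

(a) If $X$ is $s^2$-subgaussian given $\mathcal F_i$, then $\mathbb E[e^{t|X|^2}\mid\mathcal F_i]\le e^{2dts^2}$ for $0\le t\le1/(4s^2)$.

(b) Let $\{X_i\}$ be adapted, with $X_{i+1}$ being $s_i^2$-subgaussian given $\mathcal F_i$ and $s_i$ being $\mathcal F_i$-measurable. Then, for every deterministic $b>0$,
$$\mathbb P\Big(\Big|\sum_{i<k}X_{i+1}\Big|>\sqrt{2db\log(2d/\delta)},\ \sum_{i<k}s_i^2\le b\Big)\le\delta.$$

*Proof.* For (a), let $G$ be an independent standard Gaussian vector. Then $e^{t|X|^2}=\mathbb E_Ge^{\sqrt{2t}\langle G,X\rangle}$. The conditional expectation is therefore at most
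$$\mathbb Ee^{ts^2|G|^2}=(1-2ts^2)^{-d/2}\le e^{2dts^2}.$$

For (b), the variable $\exp\big(\lambda\sum_{i<k}X_{i+1}^{(j)}-\frac{\lambda^2}2\sum_{i<k}s_i^2\big)$ has mean at most one, for every coordinate $j$ and real $\lambda$. Apply Chernoff's bound, and take a union bound over the coordinates and both signs. ∎

**Lemma B.3.** Suppose that Assumption 4.2 holds and that $A$ is invertible. Let $W_0,\dots,W_{k-1}$ be deterministic matrices with $|W_i|\le C$ and $\sum_{i<k}|W_i-A^{-1}|\le Ck^\xi$. Set $Z=(k+1)^{-1/2}\sum_{i<k}W_i\varepsilon_{i+1}$. For $\delta\le1/2$, with probability at least $1-5\delta/4$,
$$\|Z\|_c\le\mathcal G(\delta)+C\Big(\frac{\sqrt L}{k^{1-\xi}}+\frac L{\sqrt k}\Big).$$

*Proof.* For every $v\in\mathbb R^d$,
$$\log\mathbb E[e^{\langle v,\varepsilon_{i+1}\rangle}\mid\mathcal F_i]\le\tfrac12v^\top\Gamma_iv+C|v|^3.\tag{13}$$
For $|v|\le1$, this follows from $e^x\le1+x+x^2/2+|x|^3e^{|x|}$ and Lemma B.2(a). For $|v|>1$, it follows directly from Assumption 4.2(1).

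Let $\epsilon=k^{\xi-1}+\sqrt{L/k}$. Since $\Gamma_i\preceq\bar\sigma^2I$, Assumption 4.2(3) provides an event $E$, of probability at least $1-\delta/4$, on which
$$\frac1{k+1}\sum_{i<k}W_i\Gamma_iW_i^\top\preceq\Sigma_*+C\epsilon I.$$
The exponential supermartingale associated with (13) then gives, for every $v$,
$$\mathbb E\big[\mathbf 1_Ee^{\langle v,Z\rangle-\psi(v)}\big]\le1,\qquad\psi(v)=\tfrac12v^\top\Sigma_*v+C\epsilon|v|^2+\frac{C|v|^3}{\sqrt k}.\tag{14}$$

Put $\ell=\log(1/\delta)$, $\lambda=\sqrt{2\ell}/\sigma_*$ and $\pi=\mathcal N(0,\lambda K/\omega_*)$. By (14), Fubini's theorem and Markov's inequality, on $E$ and outside an event of probability at most $\delta$,
$$\int e^{\langle v,Z\rangle-\psi(v)}\,\pi(dv)\le e^\ell.$$

Let $\|u\|_c^*\le1$. The choice of $K$ gives $u^\top K^{-1}u\le1$. Hence the Gaussian law $\pi_u=\mathcal N(\lambda u,\lambda K/\omega_*)$ satisfies $\mathrm{KL}(\pi_u\|\pi)\le\lambda\omega_*/2$. Change the measure from $\pi$ to $\pi_u$ and apply Jensen's inequality. Using $\lambda\ge c$, we obtain
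$$\lambda\langle u,Z\rangle\le\ell+\frac{\lambda\omega_*}2+\int\psi\,d\pi_u\le\ell+\lambda\omega_*+\frac{\lambda^2\sigma_*^2}2+C\epsilon\lambda^2+\frac{C\lambda^3}{\sqrt k}.$$
Dividing by $\lambda$ and maximizing over $u$ proves the claim.

For the sup-norm version of $\mathcal G$, take $\lambda=\sqrt{2\log(2d/\delta)}/\sigma_*$. Apply Markov's inequality to (14), with $v$ equal to $\pm\lambda$ times each coordinate vector, and take a union bound over these $2d$ choices. ∎
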